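# A Short Proof of the Regret Bound for Regularized Knowledge Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Lee and Powell's regret bound for online learning with regularized knowledge gradients (ORKG). The proof examines one decision per arm, the last time that arm is chosen, so it needs no estimate of a sum of one-step regrets or posterior variances. It recovers the stated constant, removes a factor of the horizon inside the logarithm, and holds for all horizons at once. We also make explicit how the bound depends on the initial belief, and show that some such dependence is unavoidable.

**Keywords:** Knowledge Gradient · Multi-Armed Bandit · Regret Analysis

## 1 Introduction

This paper concerns an agent who chooses repeatedly among $K$ alternatives with unknown mean rewards, is charged for every inferior choice, and does not know when the process will end. This is the stochastic multi-armed bandit (MAB) problem with unknown horizon.

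Knowledge gradient (KG) was developed for ranking and selection [4], and was later adapted to online learning [6]. Lee and Powell [5] regularized KG to obtain the ORKG algorithm. Their main theorem bounds its regret by $O(\sqrt{KT\ln(KT)})$ with high probability. Their argument follows the analysis of GP-UCB [8]: it bounds the squared regret of each round and accumulates these bounds over time, with a separate lemma on the smoothness of the regularized KG surface.

A shorter route is available because the arms are learned independently. We treat ORKG as an upper confidence bound (UCB) rule and use the classical argument for UCB1 [2], in the form presented by Slivkins [7, Section 1.3.3], which inspects the last pull of each arm. That idea is not ours. The closest analyses with Gaussian beliefs are those of Srivastava, Reverdy and Leonard [9] and Atsidakou et al. [1]. Both bound expected regret, and both count the prior as additional observations, as we do.

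Our contribution is to show that this route yields the ORKG theorem with its exact constant. The proof consists of one tail bound, one comparison of indices, and the Cauchy–Schwarz inequality. It uses no lemma from [5] and no earlier regret bound.

## 2 Problem Setting

Let $\mathcal X$ be a set of $K\ge2$ arms with means $\mu^x$. Let $x^*$ be a best arm, and put $\Delta_x:=\mu^{x^*}-\mu^x$. The agent chooses $x_t$ at times $t=0,1,\dots$, and regret is measured as in [8]:
$$R_T:=\sum_{t=0}^{T-1}\Delta_{x_t}.$$

Write $\sigma>0$ for the noise level, denoted $\sigma^\epsilon$ in [5]. The $j$-th pull of arm $x$ returns $\mu^x+\epsilon_j^x$. The noise variables are independent of each other, and of the means and initial estimates if these are random. The only property of their distribution that we use is
$$\mathbb E\,e^{\lambda\epsilon_j^x}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$
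This holds for Gaussian rewards of variance at most $\sigma^2$. It also holds for such rewards clipped to an interval, because a centered 1-Lipschitz function of such a Gaussian satisfies (1) [3, Theorem 5.5]. The "bounded Gaussian arms" of [5] are therefore covered whether the bound is placed on the means or on the rewards.

The belief about arm $x$ at time $t$ is $\mathcal N(\bar\mu_t^x,(\bar\sigma_t^x)^2)$, where $\bar\sigma_0^x\in(0,\infty)$ is deterministic. If $x$ has been pulled $n$ times before time $t$, the Gaussian update gives $(\bar\mu_t^x,\bar\sigma_t^x)=(m_n^x,s_n^x)$, where
$$\frac1{(s_n^x)^2}=\frac1{(\bar\sigma_0^x)^2}+\frac n{\sigma^2},\qquad
\frac{m_n^x}{(s_n^x)^2}=\frac{\bar\mu_0^x}{(\bar\sigma_0^x)^2}+\sum_{j=1}^n\frac{\mu^x+\epsilon_j^x}{\sigma^2}.\tag{2}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The knowledge gradient is
$$\nu_t^{KG,x}:=\tilde\sigma_t^x\bigl(\xi_t^x\Phi(\xi_t^x)+\phi(\xi_t^x)\bigr),\tag{3}$$
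where $\tilde\sigma_t^x:=\bar\sigma_t^x/\sqrt{1+(\sigma/\bar\sigma_t^x)^2}$ and $\xi_t^x:=-|\bar\mu_t^x-\max_{y\ne x}\bar\mu_t^y|/\tilde\sigma_t^x$.

## 3 Regret Bound of ORKG

Fix $\kappa_R>0$, $\delta\in(0,1)$, and a positive nonincreasing sequence $(\pi_t)_{t\ge0}$ with sum 1, such as the choice $\pi_t\propto(t+1)^{-2}$ of [5]. Set
$$\kappa_t^x:=\frac{\nu_t^{KG,x}}{\bar\sigma_t^x},\qquad \nu_t^{RKG,x}:=\bar\sigma_t^x\max\{\kappa_R,\kappa_t^x\},$$
$$\beta_t:=\sqrt{2\ln\frac{2K}{\delta\pi_t}},\qquad \rho_t:=\frac{\beta_t}{\max\{\kappa_R,\min_y\kappa_t^y\}}.$$
Note that $1\le\beta_0\le\beta_1\le\cdots$. ORKG chooses
$$x_t\in\arg\max_{x\in\mathcal X}\bigl\{\bar\mu_t^x+\rho_t\nu_t^{RKG,x}\bigr\}.\tag{4}$$

Throughout, $L$ denotes any constant that bounds the smoothness of the regularized KG surface:
$$L_t^x:=\frac{\max\{\kappa_R,\kappa_t^x\}}{\max\{\kappa_R,\min_y\kappa_t^y\}}\le L\qquad\text{for all }x,t.\tag{5}$$
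Theorem 1 of [5] asserts that, with probability at least $1-\delta$,
$$R_T\le\sqrt{8KT\ln\frac{2KT}{\delta\pi_{T-1}}}\;L^{RKG}\sigma,\tag{6}$$
where $L^{RKG}$ is a finite constant satisfying (5).

Lee and Powell present this result for a belief model that matches the problem, but their statement does not specify the initial belief. We first make the matching precise, and then dispense with it.

**Definition 1.** *Let $z^x:=(\bar\mu_0^x-\mu^x)/\bar\sigma_0^x$. The initial belief is* matched *if*
$$\mathbb E\cosh(\lambda z^x)\le e^{\lambda^2/2}\qquad\text{for all }x\in\mathcal X,\ \lambda\in\mathbb R.\tag{7}$$

This condition holds in each of the following settings:

- The means are drawn from the initial belief, as in the Bayesian setting of [8].
- The means are fixed, and the belief is initialized with one preliminary observation per arm and $\bar\sigma_0^x=\sigma$.
- The means are fixed and bounded by $|\mu^x-\bar\mu_0^x|\le\bar\sigma_0^x$. Here (7) follows from $\cosh\lambda\le e^{\lambda^2/2}$.

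**Theorem 1.** *Let the initial belief be matched, and put $s:=\max\{\sigma,\max_x\bar\sigma_0^x\}$. With probability at least $1-\delta$, for all $T\ge1$,*
$$R_T\le(1+L)\,s\,\beta_{T-1}\sqrt{(K-1)T}.\tag{8}$$
*In particular, (6) holds with $L^{RKG}=Ls/\sigma$. This equals $L$ when $\bar\sigma_0^x\le\sigma$ for all $x$.*

The same argument handles every initial belief, once finitely many rounds are set aside.

**Theorem 2.** *Fix arbitrary means and an arbitrary initial belief, with $\Delta_x\le D$ and $|z^x|\le b$ for all $x$. There is an integer $\tau\ge0$, depending only on $b$ and $(\pi_t)$, such that with probability at least $1-\delta$, for all $T\ge1$,*
$$R_T\le D\min\{T,\tau+K\}+(1+L)\,\sigma\beta_{T-1}\sqrt{(K-1)T}.\tag{9}$$
*On this event, (6) holds for every $T$ with $L^{RKG}=L+D\sqrt{\tau+1}/\sigma$. It also holds with $L^{RKG}=L$ for every $T\ge K(\tau+K)^2D^2/\sigma^2$.*

Every value of $L^{RKG}$ above is at least $L$, so it satisfies (5), and none depends on $T$. Section 5 shows that $L^{RKG}=L$ cannot work for all initial beliefs and all horizons.

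The idea of the proof is that an arm is chosen only while its gap is at most a multiple of its posterior standard deviation. At the last of its $N_x$ pulls, this bounds $N_x\Delta_x^2$, and the Cauchy–Schwarz inequality over the arms then bounds the regret. Section 4 gives the two ingredients, and appendix A contains the complete proofs.

## 4 Theoretical Analysis

### 4.1 Regularized KG as a Confidence Width

By definition, $\rho_t\nu_t^{RKG,x}=L_t^x\beta_t\bar\sigma_t^x$ and $1\le L_t^x\le L$. Hence
$$\beta_t\bar\sigma_t^x\le\rho_t\nu_t^{RKG,x}\le L\beta_t\bar\sigma_t^x.\tag{10}$$
A finite $L$ exists. Indeed, $\xi_t^x\le0$ and $\tilde\sigma_t^x\le\bar\sigma_t^x$ in (3), so $\kappa_t^x\le\phi(0)$, and (5) holds with
$$L_0:=\max\{1,\phi(0)/\kappa_R\}.$$
Nothing else about KG is needed.

### 4.2 Accuracy of the Belief State

**Lemma 1.** *Suppose that $\mathbb E\cosh(\lambda z^x)\le Me^{\lambda^2/2}$ for all $x$ and $\lambda$. Let $\tau\ge0$ be an integer with $M\sum_{n\ge0}\pi_{\max(n,\tau)}\le1$. Then, with probability at least $1-\delta$,*
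$$|\bar\mu_t^x-\mu^x|\le\beta_t\bar\sigma_t^x\qquad\text{for all }x\in\mathcal X,\ t\ge\tau.\tag{11}$$

For a matched belief, take $M=1$ and $\tau=0$. Other values are needed only for Theorem 2. The proof, in appendix A.1, is the usual Chernoff bound, with $\cosh$ in place of the exponential so that biased initial estimates need no separate treatment.

## 5 Necessity of the Conditions

The statement in [5] mentions neither the initial belief nor the monotonicity of $(\pi_t)$. Two examples with Gaussian noise show that both matter.

### 5.1 Dependence on the Initial Belief

Take $K=2$, $T=1$, $\delta<1/2$ and $\bar\mu_0^x=0$, and let the means be $(1,0)$ or $(0,1)$. The first decision precedes all observations, so in one of these two problems $R_1=1$ with probability at least $1/2$. With $L^{RKG}=L_0$, however, the right side of (6) tends to zero as $\sigma\to0$.

This applies when $\bar\sigma_0^x=1$, where the belief is matched but wider than $\sigma$. It also applies when $\bar\sigma_0^x=\sigma$, where the belief is not matched. In both cases $L^{RKG}$ must grow at least in proportion to $1/\sigma$.

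### 5.2 Monotonicity of the Weights

Take $K=2$ and $\sigma=\kappa_R=1$, so that $L_0=1$. Use means $(0,1)$ and the matched belief $\bar\mu_0^x=0$, $\bar\sigma_0^x=1$. Fix $T$, let $\pi_{T-1}=1/2$ and $\pi_0=\dots=\pi_{T-2}=\eta$, and place the remaining mass on later indices.

As $\eta\to0$, the common value of $\beta_0,\dots,\beta_{T-2}$ tends to infinity. The finitely many variables $m_n^x$ with $n<T$ do not depend on $\eta$, and $s_n^x=(n+1)^{-1/2}$ is strictly decreasing. So, with probability tending to one, ORKG chooses a least-sampled arm in each of the first $T-1$ rounds. Then $R_T\ge\lfloor(T-1)/2\rfloor$. For large $T$ this exceeds $4\sqrt{T\ln(8T/\delta)}$, which is the right side of (6) with $L^{RKG}=1$.

## 6 Discussion

The simplification comes from the fact that an arm has the same gap at every pull. Its last and narrowest confidence interval therefore bounds the cost of all its pulls. For an arm pulled $N$ times, summing squared widths round by round produces $\sum_{n\le N}1/n$, which costs a logarithm. Summing the widths themselves produces $\sum_{n\le N}n^{-1/2}\sim2\sqrt N$. Using the last pull gives $\sqrt N$ with no sum to estimate, and this is what yields the constant in (6). Our comparison with [5] rests on the proof outline in its main text, as its appendix was not available to us.

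Lee and Powell suggest from their experiments that ORKG satisfies tighter bounds. Inequality (13) below gives one directly. On the event of Theorem 1,
$$R_T\le(1+L)^2s^2\beta_{T-1}^2\sum_{x:\Delta_x>0}\frac1{\Delta_x},$$
which is logarithmic in $T$ for $\pi_t\propto(t+1)^{-2}$.

## 7 Conclusion

Regularization places the exploration bonus of ORKG between one and $L$ times a standard confidence width. The classical last-pull argument then proves the regret bound of Lee and Powell. The proof applies unchanged to any index rule whose bonus satisfies (10).

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix an arm and a deterministic $n\ge0$, and omit the superscript $x$. Put $a:=s_n/\bar\sigma_0$. By (2),
$$W_n:=\frac{m_n-\mu}{s_n}=az+\frac{s_n}{\sigma^2}\sum_{j=1}^n\epsilon_j,\qquad \frac{ns_n^2}{\sigma^2}=1-a^2.$$
Bound $\mathbb Ee^{\lambda W_n}$ and $\mathbb Ee^{-\lambda W_n}$ using independence and (1), and average the two bounds:
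$$\mathbb E\cosh(\lambda W_n)\le e^{\lambda^2(1-a^2)/2}\,\mathbb E\cosh(\lambda az)\le Me^{\lambda^2/2}.$$
For $u>0$, Markov's inequality with $\lambda=u$ gives
$$\mathbb P(|W_n|>u)\le\frac{Me^{u^2/2}}{\cosh(u^2)}\le2Me^{-u^2/2}.$$
At $u=\beta_{\max(n,\tau)}$, the right side equals $M\delta\pi_{\max(n,\tau)}/K$. By a union bound, with probability at least $1-\delta$ we have $|W_n^x|\le\beta_{\max(n,\tau)}$ for all $x$ and $n$. At any time $t\ge\tau$, each arm has been pulled some number $n\le t$ of times, and $\beta_{\max(n,\tau)}\le\beta_t$. This proves (11). ∎

### A.2 Proof of Theorem 1

Work on the event (11), with $\tau=0$. If $x$ is chosen at time $t$, then (11), (10) and the decision rule (4) give
$$\mu^{x^*}\le\bar\mu_t^{x^*}+\rho_t\nu_t^{RKG,x^*}\le\bar\mu_t^x+\rho_t\nu_t^{RKG,x}\le\mu^x+(1+L)\beta_t\bar\sigma_t^x.\tag{12}$$
Let $N_x$ be the number of pulls of $x$ before time $T$. If $N_x\ge1$, let $t$ be the time of the last one. By (2), $(\bar\sigma_t^x)^{-2}=(\bar\sigma_0^x)^{-2}+(N_x-1)\sigma^{-2}\ge N_x/s^2$. Hence (12) yields
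$$N_x\Delta_x^2\le(1+L)^2s^2\beta_{T-1}^2,\tag{13}$$
which also holds when $N_x=0$. Since $\sum_xN_x=T$, the Cauchy–Schwarz inequality gives
$$R_T=\sum_{x\ne x^*}N_x\Delta_x\le\Bigl(T\sum_{x\ne x^*}N_x\Delta_x^2\Bigr)^{1/2}\le(1+L)\,s\,\beta_{T-1}\sqrt{(K-1)T}.$$
This is (8). It implies (6) with $L^{RKG}=Ls/\sigma$, because $1+L\le2L$ and
$$2\beta_{T-1}\sqrt{KT}=\sqrt{8KT\ln\frac{2K}{\delta\pi_{T-1}}}\le\sqrt{8KT\ln\frac{2KT}{\delta\pi_{T-1}}}.\tag{14}$$
∎

### A.3 Proof of Theorem 2

We have $\cosh(\lambda z^x)\le e^{|\lambda|b}\le Me^{\lambda^2/2}$ with $M=e^{b^2/2}$. Since $\pi_{\max(n,\tau)}\le\pi_n$, dominated convergence gives $\sum_n\pi_{\max(n,\tau)}\to0$ as $\tau\to\infty$. So Lemma 1 applies for some $\tau$ depending only on $b$ and $(\pi_t)$. Work on the event (11).

Set aside the rounds $t<\tau$ and the first pull of each arm. Together they cost at most $D\min\{T,\tau+K\}$. Let $N_x$ now count the remaining pulls of $x$ before time $T$. At the last of them, (12) holds and $x$ has already been pulled at least $N_x$ times, so $\bar\sigma_t^x\le\sigma/\sqrt{N_x}$. Thus (13) holds with $\sigma$ in place of $s$, and the same Cauchy–Schwarz step gives (9).

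For the first consequence, combine (9) and (14) with
$$\min\{T,\tau+K\}\le\sqrt{(\tau+1)KT}\le2\beta_{T-1}\sqrt{KT}\,\sqrt{\tau+1}.$$
For the second, let $T\ge K(\tau+K)^2D^2/\sigma^2$. Then
$$D(\tau+K)\le\sigma\sqrt{T/K}\le2L\sigma\beta_{T-1}\sqrt T\,\bigl(\sqrt K-\sqrt{K-1}\bigr).$$
So (9) gives $R_T\le2L\sigma\beta_{T-1}\sqrt{KT}$, and (14) gives (6) with $L^{RKG}=L$. ∎
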